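# Mixed Autonomy Can Destabilize FIFO Road Networks at Arbitrarily Low Load and Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autonomous vehicles raise the capacity of a road by a factor called its degree of asymmetry. In static routing models, the harm they can do to a network is bounded in terms of this factor. We show that this guarantee fails when roads are first-in, first-out (FIFO) point queues. Given any two distinct degrees of asymmetry, any two distinct autonomy levels and any positive bound on the load, we construct a finite network with fixed routes and constant demand that meets these specifications and is unstable. After one sufficiently long closure of one road, the number of vehicles grows linearly forever. With Poisson arrivals and exponential headways, it tends to infinity almost surely without any closure. At low load the same network is stable when all vehicles are regular. The conditions are exact for the fluid model: if all roads have the same asymmetry, or all routes have the same autonomy level, then queues stay bounded at every load below one. Thus FIFO networks arbitrarily close to Kelly type can be unstable at arbitrarily low load. We deduce that, in the fluid model with route choice, a finite horizon and initial road closures, the price of anarchy, the bicriteria and the price of autonomy are unbounded for every asymmetry greater than one. The networks we construct are very large.

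## I. INTRODUCTION

Vehicles with adaptive cruise control, which we call *smart* vehicles, can follow at shorter headways than *regular* ones. A queue of smart vehicles therefore discharges faster. When every discharge rate in a network is multiplied by the same factor, the demand that the network can support grows by that factor too [2]. For many years, however, the two types of vehicle will share the roads. The share of smart vehicles will vary between routes, and their advantage will vary between roads. A planner needs to know whether gains on individual roads still give a guarantee for the network.

Lazar, Coogan and Pedarsani [1] approach this question through the *degree of asymmetry* $k$, the largest factor by which the two types differ in their effect on a road. For static affine costs they bound the price of anarchy by $4/(4-k)$ when $k<4$, and the bicriteria by $1+k/4$. Both bounds tend to the classical values as $k\to1$. This suggests that traffic with small asymmetry behaves nearly like traffic of a single type.

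The capacity model of [1] comes from a queue that discharges in order of arrival. In this work we keep that queue and follow it in time, and we find a discontinuity at $k=1$. Fix a set of permitted asymmetries for the roads and a set of permitted autonomy levels for the routes. For fluid traffic with fixed routes and constant demand, exactly one of the following holds.

- One of the two sets has a single element. Then every network in which each road is loaded below capacity has bounded queues.
- Both sets have at least two elements. Then no positive bound on the load guarantees bounded queues.

For example, there is a network in which regular traffic uses at most one percent of the capacity of every road and is stable. Let one percent of the vehicles on certain routes become smart, with headways that are one percent shorter on some roads and unchanged elsewhere. Then a single long closure of one road causes queues that grow forever. With Poisson arrivals and exponential headways, the closure is not needed.

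Section II reviews earlier work, and Section III gives the model. Section IV proves the instability theorem. Section V proves the converse and treats selfish route choice. Section VI concludes.

## II. PREVIOUS WORKS

The bounds of [1] are extended to polynomial delays in [3]. Mehr and Horowitz [4] show that replacing regular vehicles by smart ones can increase the equilibrium delay. They call the worst such increase the price of autonomy, and bound it when all roads have the same asymmetry. A bound for unequal asymmetries appears in [5]. These models are static, and for a fixed polynomial degree the loss is finite for every finite asymmetry.

A FIFO network is of *Kelly type* if all customers at a station have the same mean service time. Such a network is stable at all loads below one. This follows from the product form in the exponential case [6], and from Bramson's entropy argument in the fluid case [7]. Our converse, Theorem 2, is Bramson's argument with travel times added.

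Bramson [8] and Seidman [9] show that other FIFO networks can be unstable at loads below one. The closest result to ours is Bramson's later example [10], which is unstable at arbitrarily low load. There each customer passes through a station several times, in one slow step and several quick steps, and the mean service times differ by a large factor.

With equal service times, FIFO is unstable at arbitrarily low load if an adversary chooses the routes and injection times [11], or chooses the injection times on fixed routes [12].

Our construction has constant demand, routes that never repeat a road, and mean service times at each station within a factor arbitrarily close to one. To our knowledge, it was not known whether sufficiently low load guarantees stability under these conditions. Cycles of growing length are the usual way to prove instability [8]–[12], and the service bound (F3) below is standard in network calculus [13]. The new ingredient is a device that compounds a small asymmetry into an exponentially large gain.

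## III. MOTIVATION AND MATHEMATICAL FORMULATION

### A. Motivation

**Example 1.** A road discharges regular vehicles at rate $1$ and smart vehicles at rate $k$. A regular platoon arrives at a rate slightly above $1$ and builds a queue. Smart vehicles arriving just behind it wait, and then leave at rate $k$. Now send this smart platoon to a road that discharges both types at a rate slightly below $k$. It builds a queue there, and regular vehicles arriving just behind it leave at a rate close to $k$.

A regular platoon of rate about $1$ has thus produced a regular platoon of rate about $k$. If the second road also had asymmetry $k$, the gain would cancel. We will repeat this exchange many times. The difficulty is to make the disturbance reproduce itself in a finite network while all average loads stay small.

### B. Network Model

A network has finitely many roads and routes. Road $i$ discharges regular vehicles at rate $m_i$ and smart vehicles at rate $M_i\ge m_i$. Its *degree of asymmetry* is $k_i=M_i/m_i$, and its free-flow time is $b_i>0$.

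A route $p$ is a sequence of distinct roads. It has a demand rate $\lambda_p>0$ and an *autonomy level* $\alpha_p\in[0,1]$, the fraction of its vehicles that are smart. Its mean headway on road $i$ is

$$h_{ip}=\frac{1-\alpha_p}{m_i}+\frac{\alpha_p}{M_i},$$

the reciprocal of the capacity used in [1].

**Definition 1.** The *load* of route $p$ on one of its roads $i$ is $\lambda_ph_{ip}$. The load of the road is $\ell_i=\sum_{p\ni i}\lambda_ph_{ip}$. Its *regular load* is $\sum_{p\ni i}\lambda_p/m_i$, which lies between $\ell_i$ and $k_i\ell_i$.

The network starts empty. A vehicle waits in the FIFO queue of road $i$, travels for time $b_i$, and joins the next queue on its route. Queues have unlimited storage, and a closed road discharges nothing. We write $N(t)$ for the number of vehicles in the network.

In the *fluid model*, vehicles enter route $p$ at the constant rate $\lambda_p$. Let $A_{ip}$ and $D_{ip}$ be the cumulative arrivals to and departures from queue $i$, and let $V_i=\sum_ph_{ip}A_{ip}$ be the cumulative work. A vehicle that joins the queue at time $w$ leaves it at time

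$$F_i(w)=\max_{0\le u\le w}\{u+V_i(w)-V_i(u)\},\tag{1}$$

and $D_{ip}(F_i(w))=A_{ip}(w)$. If the road is closed during $[0,L]$, the leading $u$ in (1) becomes $\max(u,L)$. On an open road, a vehicle that finds $x$ regular and $y$ smart vehicles in the queue has delay $b_i+x/m_i+y/M_i$. This is the affine cost of [1], applied to queue contents.

In the *discrete model*, vehicles enter the routes by independent Poisson processes, and each vehicle on route $p$ is smart independently with probability $\alpha_p$. Given the types, headways are independent and positive. Their law depends only on the road and the type, and has mean $1/m_i$ or $1/M_i$. Deterministic headways are allowed.

## IV. INSTABILITY AT ARBITRARILY LOW LOAD

**Theorem 1.** *Let $k\ne k'$ be at least $1$, let $\alpha\neq\alpha'$ lie in $[0,1]$, and let $\bar\ell>0$. There is a network with all $k_i\in\{k,k'\}$, all $\alpha_p\in\{\alpha,\alpha'\}$ and all regular loads at most $\bar\ell$, together with a road called the gate and a constant $c>0$, such that the following hold for every choice of free-flow times.*

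*(a) In the fluid model, for every sufficiently large $L$, closing the gate during $[0,L]$ gives $N(t)\ge ct$ for all $t\ge L$.*

*(b) In the discrete model, (a) holds almost surely, with a random threshold for $L$.*

*(c) In the discrete model with exponential headways and no closure, $N(t)\to\infty$ almost surely.*

Section IV-B builds a subnetwork that we call a *plough*. In it, an expanding platoon pushes another flow later in time and packs it tightly, even if that flow has a much larger demand rate. Section IV-C connects ploughs so that each packed flow in turn pushes all the remaining ones. Section IV-D shows that the last flow restarts the process on a larger scale. Section IV-E accounts for travel times and randomness.

### A. Preliminaries

We first work with *ideal* networks. These are fluid networks with zero free-flow times, whose roads can be ordered so that all traffic visits them in increasing order. Equation (1) then determines the flows one road at a time. Ideal networks are causal: inputs that agree on $[0,w]$ give the same cumulative flows and the same maps $F_i$ on $[0,w]$.

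A *stream* is a set of routes with the same autonomy level that have used the same roads since entering the network. The *label* of a vehicle is its entry time $\theta$. At a given point, the stream has a *passage time* $T(\theta)\ge\theta$ and a *count* $A=T^{-1}$. Both are increasing homeomorphisms of $[0,\infty)$. A stream with load $\rho$ on a road brings it cumulative work $\rho A$. The stream has *spacing* $\rho$ if $T(\theta)-T(\theta')\ge\rho(\theta-\theta')$ for all $\theta'\le\theta$.

Consider a stream with load $\rho$ on a road, arriving with passage time $T$.

- **(F1)** The road preserves the order of all vehicles.
- **(F2)** The stream leaves with spacing $\rho$.
- **(F3)** Suppose that the other traffic brings work at rate at most $\sigma<1$. Let $u=T(\theta')$ be a maximizer in (1) for $w=T(\theta)$. Then
$$F(T(\theta))\le T(\theta')+\frac{\rho}{1-\sigma}(\theta-\theta').$$

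The first two facts follow from $F(w)-F(w')\ge V(w)-V(w')$ for $w'\le w$. The third follows from $F(w)-u\le\rho(\theta-\theta')+\sigma(F(w)-u)$.

On a road of asymmetry $\kappa$, the ratio of the mean headways at autonomy levels $\alpha$ and $\alpha'$ is

$$\psi(\kappa)=\frac{\alpha+(1-\alpha)\kappa}{\alpha'+(1-\alpha')\kappa}.$$

This function is injective because $\alpha\ne\alpha'$. After exchanging $k$ and $k'$ if necessary, we have $\chi:=\psi(k)/\psi(k')>1$.

Let $n$ be a large odd integer, and set

$$\mu=n^{-2},\qquad\beta=n^{-4},\qquad\varepsilon=\beta^{24n}.$$

Until Section IV-E, implied constants depend only on $\chi$, and inequalities are asserted for all sufficiently large $n$.

### B. The Plough

A plough carries streams $0,\dots,n+1$. Stream $0$ is the *pusher* and stream $n+1$ is the *target*. Streams $1,\dots,n$ are *relays*, which are routes that begin and end in the plough. Even streams have autonomy level $\alpha$, and odd streams have level $\alpha'$.

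The plough has two parameters, $\rho_0\in(0,2\varepsilon]$ and $r=\rho_{n+1}\in(0,1/4]$. Put $\sigma_0=\beta^3$, and for $1\le j\le n$ put

$$\rho_j=\beta^{6(n+1-j)},\qquad\sigma_j=\chi^{-1/4}.$$

Thus $\varepsilon=\rho_1^4$. Let $S=\rho_1^{-2}$, and let $\gamma_s=\beta^{2(1-s/S)}$ for $0\le s\le S$. Then $\gamma_s/\gamma_{s-1}=1+\zeta$ with $\zeta=O(\rho_1^2\log n)$.

The roads are the pairs $(s,j)$ with $1\le s\le S$ and $0\le j\le n+1$, and they are visited in lexicographic order. Road $(s,j)$ carries

- stream $j$, with load $\gamma_s\rho_j$, and
- stream $j+1$, with load $\sigma_j\gamma_{s-1}\rho_{j+1}$, if $j\le n$.

Each stream $j\ge1$ therefore alternates between a road $(s,j-1)$, where it is pushed, and a slower road $(s,j)$, where it expands.

Give road $(s,j)$ asymmetry $k$ if $j$ is even and $k'$ if $j$ is odd. Let $P_j$ be the demand rate of stream $j$ divided by $\rho_j$. A suitable capacity realizes both loads on $(s,j)$ provided that

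$$\frac{P_{j+1}}{P_j}=\frac{\sigma_j}{1+\zeta}\times\begin{cases}\psi(k),&j\text{ even},\\1/\psi(k'),&j\text{ odd}.\end{cases}$$

This condition does not depend on $s$. We are free to choose the relay demands, so the plough can be built whenever

$$\frac{P_{n+1}}{P_0}=\Gamma:=\frac{\beta^3\chi^{(n+2)/4}}{(1+\zeta)^{n+1}}\ge\beta^3\chi^{n/4}.\tag{2}$$

This is the only place where the difference between vehicle types is used.

The next lemma describes what happens when the pusher brings a platoon at about time $x$. The platoon expands to a duration of about $X$ and sweeps the target along with it. The parameter $\nu$ allows for smaller disturbances at other times. We write $|\cdot|$ for the length of a set.

**Lemma 1.** *Let the target enter with spacing $r$, and let $A$ be the entering count of the pusher. Let $t,X>0$, $x\ge t+X$, $x^+=x+\beta X$ and $0\le\rho_0\nu\le\varepsilon X$. Assume that*

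$$A(v)-A(u)\le v-u+\nu\quad\text{if }u\le v\le t\text{ or }x^+\le u\le v,\tag{3}$$

$$\rho_0(A(x)-A(t))\le\beta X,\qquad(1-\beta)X\le\rho_0(A(x^+)-A(x))\le(1+\beta)X.\tag{4}$$

*Let $y$ be the time at which the pusher vehicle that enters at $x^+$ leaves the plough. Put $e=y+\beta^5X$ and $K(w)=|[0,w]\setminus[t,e]|$. Then $y=x+(1+O(\beta))X$, and the following hold.*

*(a) Every target vehicle that enters at or after $x+(n+1)\beta X$ leaves at or after $y$.*

*(b) For every target label $\theta$ there is $\theta'\le\theta$ such that*

$$K(T_{\rm out}(\theta))\le K(T_{\rm in}(\theta'))+2r(\theta-\theta')+(1+\beta)\rho_0\nu.$$

*Proof.* For $0\le j\le n$, put $\bar\rho_j=\rho_j/(1-\sigma_j)$ and $R_j=\bar\rho_0+\dots+\bar\rho_j$. Then $R_n=O(\beta^6)$, and $R_{j-1}=O(\beta^6\rho_j)$ for $1\le j\le n$. Stream $j+1$ reaches road $(s,j)$ with spacing $\gamma_{s-1}\rho_{j+1}$, so it brings work at rate at most $\sigma_j$. Hence (F3) applies to stream $j$ on that road, with coefficient at most $\bar\rho_j$.

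Let $x^-$ be the smallest maximizer on $[0,x]$ of $u-\bar\rho_0A(u)-(R_n-R_0)u$. By (3),

$$A(x)-A(x^-)\le A(x)-A(t)+x-x^-+\nu.$$

Comparing the values of the maximized function at $x^-$ and $x$ now gives $x-x^-\le2\beta X$. So $x^->t$, and

$$\rho_0(A(x^+)-A(x^-))\le(1+2\beta)X.\tag{5}$$

Let $y_0=x^+$, and let $y_s$ be the time at which the pusher vehicle that enters at $x^+$ leaves $(s,0)$. Thus $y_S=y$. Put $z_s=\max_{1\le s'\le s}(2y_{s'}-y_{s'-1})$, so that $z_s\ge y_s$.

*Step 1: locating the queues.* Fix $s$. Let $Q_0(w)$ be the measure of the pusher labels that enter during $[0,w]\setminus[x^-,x^+]$, and let $Q_j(w)=w$ for $j\ge1$. Define

$$I_{-1}(w)=|[0,w]\setminus[x^-,z_s]|,\qquad I_j(w)=\max_{u\le w}\{I_{j-1}(u)-\bar\rho_jQ_j(u)\}.$$

These functions are nondecreasing and 1-Lipschitz. We claim that, for $0\le j\le n$,

$$I_j(F(w))=I_j(w)\quad\text{for all }w,\text{ on every road }(s',j)\text{ with }s'\le s.\tag{6}$$

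We use induction on $j$. For the vehicle of stream $j$ that enters the plough at time $w$, let $\tau(w)$ be its passage time at a given point. We show, road by road up to $(s,j)$, that

$$I_{j-1}(\tau(w))-\bar\rho_jQ_j(w)\le I_j(w)\quad\text{for all }w.\tag{7}$$

This holds at entry. A road $(s',j-1)$ preserves it, by (6) for $j-1$. On a road $(s',j)$, fact (F3) supplies an entry time $w'\le w$ with

$$\tau_{\rm new}(w)\le\tau_{\rm old}(w')+\bar\rho_j(Q_j(w)-Q_j(w')),$$

except possibly when $j=0$, $w>x^-$ and $w'<x^+$. This inequality preserves (7), because $I_{j-1}$ is nondecreasing and 1-Lipschitz.

In the exceptional case, suppose first that $w\le x^+$. Then $w$ and $\tau_{\rm new}(w)$ both lie in $[x^-,z_s]$, and (7) holds. Suppose next that $w>x^+$. The maximizer in (1) then precedes $y_{s'-1}$. With $\Delta=Q_0(w)-Q_0(x^+)$, it follows that

$$\tau_{\rm new}(w)-y_{s'}\le\rho_0\Delta+\sigma_0(\tau_{\rm new}(w)-y_{s'-1}).$$

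Since $\sigma_0\le1/2$, we get $\tau_{\rm new}(w)\le z_s+\bar\rho_0\Delta$. The left side of (7) is therefore at most $I_{-1}(x^+)-\bar\rho_0Q_0(x^+)\le I_0(w)$. This proves (7).

By (7), $I_{j-1}(u)-\bar\rho_jQ_j(u)\le I_j(w)$ for all $u\in[w,\tau(w)]$. So $I_j(\tau(w))=I_j(w)$ at every point up to the exit of $(s,j)$. Every time is the passage time of some vehicle, so (6) follows.

We next bound the increments of $I_j$. It is the running maximum of

$$H_j(u)=I_{-1}(u)-\bar\rho_0Q_0(u)-(R_j-R_0)u.$$

By the choice of $x^-$, we have $H_j(u)<H_j(x^-)$ for $u<x^-$. Also, $H_j$ is nonincreasing on $[x^-,z_s]$. Put $e_j(s)=x^-+(z_s-x^-)/(1-R_j)$. Then

$$I_j(v)-I_j(u)\ge(1-R_j)(v-u)-\bar\rho_0\nu\quad\text{if }u\le v\le t\text{ or }e_j(s)\le u\le v.\tag{8}$$

To see this, write $I_j(u)=H_j(u')$ with $u'\le u$. If $v\le t$ or $u'\ge z_s$, apply (3) to $H_j(v)-H_j(u')$. Otherwise we may take $u'=x^-$, and (3) gives $H_j(v)-H_j(x^-)\ge(1-R_j)(v-e_j(s))-\bar\rho_0\nu$.

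We record two consequences. First, (6) and (8) show that

$$\text{a vehicle reaching }(s,j)\text{ at or after }e_j(s)\text{ waits at most }2\varepsilon X\qquad(j\le n).\tag{9}$$

Second, on these roads (6) gives $F(w)<x^-$ whenever $w<x^-$. By continuity, $F(x^-)=x^-$.

*Step 2: the pusher expands in small steps.* By (F2) and (4), $y\ge x+(1-\beta)X$. Iterating (F3) gives $y\le w+\bar\rho_0(A(x^+)-A(w))$ for some $w\le x^+$. By the choice of $x^-$, we may take $w\ge x^-$. Now (5) gives $y=x+(1+O(\beta))X$.

By (F1), a vehicle of stream $1$ that enters at or after $x^+$ leaves each road $(s,0)$ at or after $y_s$. In formula (1) for $y_s=F(y_{s-1})$, the maximizer $u$ can be taken to be at least $x^-$. The vehicles of stream $1$ that arrive during $[u,y_{s-1}]$ then have labels in $[x^-,x^+]$. Their work is at most $3\beta^4\rho_1X$.

By (5), the work of the pusher in this interval is at most $2\gamma_sX$. For $s\ge2$ it arrives at rate at most $1+\zeta$, so it exceeds the length of the interval by at most $2\zeta X$. Hence

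$$y_1-y_0=O(\beta^2)X,\qquad y_s-y_{s-1}=O(\beta^4\rho_1)X\quad(s\ge2).$$

Since $e_j(s)=z_s+O(R_j)X$, we obtain $e_n(S)=y+O(\beta^6)X$ and

$$e_{j-1}(s)\le\max\{x^++\beta X/2,\ y_{s-1}+\beta^3\rho_jX/2\}\qquad(1\le j\le n).\tag{10}$$

*Step 3: the relays transmit the push.* Put $f_j=x^++j\beta X$. We prove by induction on $j\le n$ that every vehicle of stream $j+1$ entering the plough at or after $f_j$ leaves $(s,j)$ at or after $y_s$, for all $s$. Here "leaving $(0,j)$" means entering the plough. The case $j=0$ was noted in Step 2, and the case $j=n$ gives (a).

Let $j\ge1$. By the induction hypothesis and (F2), every label $\theta\ge f_{j-1}+\beta X/2$ of stream $j$ leaves $(s,j)$ no earlier than

$$\max\{x^++\beta X/2,\ y_s+\beta^3\rho_jX/2\}.\tag{11}$$

This applies to all the labels $\theta_s=f_j-s\beta X/(2S)$ with $0\le s\le S$. It therefore suffices to show that the given vehicle of stream $j+1$ leaves $(s,j)$ no earlier than label $\theta_s$ of stream $j$.

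This is true for $s=0$. Assume it for $s-1$. By (F2), label $\theta_s$ leaves $(s-1,j)$ ahead of label $\theta_{s-1}$ by at least

$$\beta^3\rho_jX/(2S)\ge\beta^3\rho_1^3X/2\ge2\varepsilon X.$$

By (9)–(11), it waits at most $2\varepsilon X$ on $(s,j-1)$. So it reaches $(s,j)$ no later than the vehicle of stream $j+1$, and (F1) completes the induction.

*Step 4: the target is not delayed too much.* Take $s=S$ in Step 1. For all $u\le v$,

$$I_n(v)-I_n(u)\ge(1-R_n)(K(v)-K(u))-\bar\rho_0\nu.\tag{12}$$

Indeed, apply (8) to the parts of $[u,v]$ before $t$ and after $e_n(S)$. Both parts are needed only if $u<t$ and $v>e$. In that case the second error term is absorbed because $e-e_n(S)\ge2\varepsilon X$.

By (6), the roads $(s',n)$ do not change $I_n(T(\theta))$ for a target vehicle. On the roads $(s',n+1)$, fact (F3) applies with $\sigma=0$ and load at most $r$. Chaining these bounds gives $I_n(T_{\rm out}(\theta))\le I_n(T_{\rm in}(\theta'))+r(\theta-\theta')$ for some $\theta'\le\theta$. Together with (12), this proves (b). ∎

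### C. The Network

Set

$$a=\beta^2\varepsilon,\qquad\omega=\beta^4\varepsilon,\qquad G=\lceil3\varepsilon^{-1}\log(1/\varepsilon)\rceil,\qquad r_d=d\beta^5\varepsilon\quad(1\le d\le G).$$

Both $\varepsilon G$ and $\log G$ are $O(n\log n)$. In particular, $r_G\to0$ and $\mu\varepsilon G\to0$ as $n\to\infty$.

There are $G$ main streams, all with autonomy level $\alpha$. For each pair $1\le g<q\le G$ there is a separate plough $(g,q)$. Its pusher is one route of stream $g$, and its target is the whole of stream $q$. Its parameters are

$$r=r_{q-g},\qquad\rho_0=\begin{cases}\varepsilon,&q=g+1,\\(1+\mu)\varepsilon,&q>g+1.\end{cases}$$

We call the ploughs $(g,\cdot)$ *generation $g$*. The streams travel as follows.

- Stream $q<G$ has total demand $1$. It enters at its own *starter* road, where it has load $r_q$, and then passes through ploughs $(1,q),\dots,(q-1,q)$. It then splits. One route goes to each plough of generation $q$ as its pusher and ends there. For $q=G-1$, one more route ends on a road called the *valve*, where it has load $5\varepsilon$. The remaining demand leaves the network at the split.
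- Stream $G$ enters at the valve, where it has load $r_G$. It passes through ploughs $(1,G),\dots,(G-1,G)$, and then through the *gate*, where it has load $\omega/8$. It then splits into *feedback routes* $1,\dots,G-1$. Feedback route $q$ crosses starter $q$ with load $a_q$, where $a_1=a$ and $a_q=(1+\mu\varepsilon)a$ for $q>1$. Feedback route $1$ finishes on a private *exit road* with load $\beta$. The other feedback routes end at their starters.

All roads outside the ploughs have asymmetry $k$. No route repeats a road. By (F2), every target enters its plough with the spacing required in Lemma 1.

We check that the demands are consistent. Feedback route $q$ must have demand $a_q/r_q$, so stream $G$ has a total demand $\Lambda$ with $1\le\Lambda\le2\beta^{-3}(1+\log G)$. By (2), the pushers of one generation need a total demand of at most

$$\sum_{d\le G}\frac{2\varepsilon\Lambda}{\Gamma r_d}\le\frac{2\Lambda(1+\log G)}{\beta^5\Gamma}.\tag{13}$$

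This tends to zero, because $\Gamma$ is exponential in $n$ and the other factors are polynomial. The route of stream $G-1$ through the valve needs demand $5\varepsilon\Lambda/r_G$, which also tends to zero. So a total demand of $1$ suffices for each stream $q<G$.

The largest load tends to zero as well. Thus all regular loads are at most $\bar\ell$ when $n$ is large.

### D. Growth of a Disturbance

Form the *open network* by deleting the gate and the exit road, setting the free-flow times to zero, and letting every feedback route reach its starter with a prescribed count $A$. This *input* is any continuous nondecreasing function with $A(0)=0$. The *output* $B$ is the count of stream $G$ after plough $(G-1,G)$.

The open network is ideal. Its roads can be ordered as follows: the starters, the ploughs with $q<G$ by generation, the valve, and the ploughs with $q=G$ by generation.

**Definition 2.** The input $A$ has a *pulse* at $(t,\theta^*)$ if

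$$(1-2\varepsilon)t\le\theta^*\le(1+2a)t,\qquad A(t)\le\omega t,\qquad A((1+\omega)t)\ge\theta^*-3at,$$

and if, under every input that agrees with $A$ on $[0,t]$, label $\theta^*$ of stream $G$ leaves the valve at or after $(1+2a)t$.

In a pulse, nearly all vehicles that have entered stream $G$ return at once, while the vehicles behind them are held at the valve.

**Lemma 2.** *Suppose that an input $A$ and its output $B$ satisfy*

$$A(w)\le B(w)+\varepsilon^4w,\qquad A((1+\omega/4)w)\ge B(w)-\varepsilon^4w\qquad\text{for all }w\ge L.\tag{14}$$

*If $A$ has a pulse at a time $t\ge L>0$, then it has a pulse at some time $t'\ge2t$, and $A(t')\le(1+3a)t$.*

*Proof.* Let the pulse be at $(t,\theta^*)$, and put $t^+=(1+\omega)t$. In Steps 1–3 we replace $A$ by the capped input $\min(A,\theta^*+at)$, which has the same pulse.

We construct times $x_g=t+L_g$ at which stream $g$ reaches generation $g$ as a platoon, and bounds $\nu_g$ on other delays. They will satisfy

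$$\begin{aligned}L_1&=(1+O(\beta^2))at,&L_{g+1}&=(1+\varepsilon+O(\beta\varepsilon))L_g,\\\nu_1&=10a^2t,&\nu_{g+1}&=(1+\varepsilon+2\mu\varepsilon)\nu_g.\end{aligned}\tag{15}$$

Since $\mu\varepsilon G\to0$, these relations give $\nu_g=O(a)L_g$ at every stage of the construction.

Define

$$\Psi_{U,r}(\phi)=\max\{\phi,\ (1-2r)(t+U)+2r\phi\}.$$

This function has slope at least $2r$ in $\phi$. It is nondecreasing in $U$ and nonincreasing in $r$. Let $T_{g,q}$ be the passage time of stream $q\ge g$ just before generation $g$, with $T_{G,G}=B^{-1}$. Write $d=q-g$ and $\phi=\theta+\nu_g$. For $q<G$ we prove:

- **(J1)** $T_{g,q}(\theta)\le\phi$ if $\phi<t$.
- **(J2)** $T_{g,q}(\theta)\le\Psi_{U,r_{d+1}}(\phi)$, where $U=(1+c_d\varepsilon)L_g$.
- **(J3)** $T_{g,q}(t^+)\ge x_g$ if $d=0$, and $T_{g,q}(t^+)\ge x_g+\mu\varepsilon L_g/2$ if $d\ge1$.

Here $c_d=d/2$ for $d\ge1$. We take $c_0=\beta/2$ when $g=1$, and $c_0=5\beta^5$ when $g\ge2$. Since $r_{d+1}\le1/4$, and $r_{d+1}\le2d\beta^5\varepsilon$ for $d\ge1$, we have

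$$(1-2r_{d+1})(1+c_d\varepsilon)\ge\begin{cases}1+3\mu\varepsilon,&d\ge1,\\1+\beta\varepsilon/4,&d=0,\ g=1,\\1+2\beta^5\varepsilon,&d=0,\ g\ge2.\end{cases}\tag{16}$$

*Step 1: the starters.* Put

$$Y_q=\max_{t\le u\le t^+}\{u+a_q(A(t^+)-A(u))\},\qquad x_1=Y_1.$$

We have $A(t^+)-A(t)=(1+O(\varepsilon))t$ and $\omega=\beta^2a$, so $L_1$ satisfies (15). For $q>1$,

$$\mu\varepsilon L_1/2\le\mu\varepsilon(x_1-t^+)\le Y_q-x_1\le2\mu\varepsilon L_1.$$

On starter $q$ we have $F(t^+)\ge Y_q$, which gives (J3).

The input increases by at most $at$ before $t$ and by at most $4at$ after $t^+$. Hence (1) gives $F(\theta)\le\theta+\nu_1$ for $\theta\le t$, and

$$F(\theta)\le\nu_1+\max\{\theta,\ Y_q+r_q(\theta-t)\}\qquad\text{for }\theta\ge t.$$

By (16), $Y_q-t+\nu_1\le(1-2r_q)U$. This gives (J1) and (J2) for $g=1$.

*Step 2: one generation.* Assume (J1)–(J3) before generation $g$. The count $A_g=T_{g,g}^{-1}$ then satisfies $A_g(w)\le w$ and

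$$A_g(x_g)\le t^+,\qquad A_g(w)\ge w-\nu_g\quad\text{if }w\le t\text{ or }w\ge x_g+c_0\varepsilon L_g.\tag{17}$$

Both $t^+-t$ and $\nu_g$ are $O(\beta^2)L_g$, and $\nu_g\le\varepsilon L_g$. Lemma 1 therefore applies to plough $(g,q)$, with $x=x_g$, $X=\rho_0L_g$ and $\nu=\nu_g$.

Define $x_{g+1}$ to be the time $y$ of plough $(g,g+1)$. Then (15) holds. For $q>g+1$, the time $y$ of plough $(g,q)$ equals $x_{g+1}+(\mu+O(\beta))\varepsilon L_g$. Since $n\beta=o(\mu)$, Lemma 1(a) gives (J3) for $g+1$.

For the upper bounds, put $r=r_d$ and $\delta=\nu_{g+1}-\nu_g=O(\varepsilon a)L_g$. Fix $\theta$ and let $v=T_{g+1,q}(\theta)$. Take $\theta'$ from Lemma 1(b), and put $u=T_{g,q}(\theta')$ and $\phi'=\theta'+\nu_g$. Then

$$K(v)\le K(u)+2r(\phi-\phi')+\delta.$$

If $\phi+\delta<t$, then $u\le\phi'$ and so $K(v)\le\phi+\delta<t$. Hence $v=K(v)$, which gives (J1) for $g+1$.

For (J2) there are two cases. If $u\ge e$, then

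$$v\le\Psi_{U,r}(\phi')+2r(\phi-\phi')+\delta\le\Psi_{U+\delta,r}(\phi+\delta).$$

If $u<e$, then (J1) gives $K(u)=\min(u,t)\le t+2r(\phi'-t)$, so

$$v\le K(v)+e-t\le e+\delta+2r(\phi-t).$$

It remains to check that $U'=(1+c_{d-1}\varepsilon)L_{g+1}$ satisfies

$$U'\ge U+\delta\qquad\text{and}\qquad(1-2r)U'\ge e-t+\delta.$$

The first inequality follows from (15) and $c_d-c_{d-1}\le1/2$. The second follows from (16), because $e-t+\delta$ is at most $(1+2\beta^5\varepsilon)L_{g+1}$ if $d=1$, and at most $(1+2\mu\varepsilon)L_{g+1}$ if $d\ge2$.

*Step 3: stream $G$.* Steps 1 and 2 determine $x_1,\dots,x_{G-1}$. By (17), stream $G-1$ brings at most $5\varepsilon t^+\le10\varepsilon t$ work to the valve by time $x_{G-1}$. So each label $\theta\le x_{G-1}$ of stream $G$ leaves the valve by time $\theta+10\varepsilon t$.

For these labels, (J1) and (J2) hold at $g=1$ with $\phi=\theta+10\varepsilon t+\nu_g$. By Definition 2, (J3) holds with label $\theta^*$ in place of $t^+$. In Step 2, the upper bounds for a label use only the upper bounds for labels no larger than it. So Step 2 carries these three statements through all generations and defines $t'=x_G$.

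By (15), $L_G=(1+o(1))\beta^2\varepsilon^{-2}t$. Hence

$$2t/\omega\le t'\le\varepsilon^{-2}t,\qquad t'-x_{G-1}=(1+o(1))\varepsilon t'.$$

By (J3), $B(t')\le\theta^*$. By (J2), label $x_{G-1}$ of stream $G$ enters the last plough no later than

$$x_{G-1}+\varepsilon L_{G-1}/2<t'.\tag{18}$$

*Step 4: removing the cap.* Suppose that the original input first reaches $\theta^*+at$ at a time $w\le t'$. Then $w>t$. By causality and (14),

$$A(w)\le\theta^*+\varepsilon^4t'\le\theta^*+\varepsilon^2t<\theta^*+at,$$

a contradiction. So the capped and original inputs agree on $[0,t']$, and $A(t')\le(1+3a)t\le\omega t'$. From now on we use the original input.

*Step 5: the new pulse.* Consider the last plough. Keep its pusher count up to time $(1+\omega)t'$, and extend it with slope $1$ afterwards. By (17) and monotonicity, this count lies between $w-\nu_{G-1}-\omega t'$ and $w$ at every time $w\ge x^+$. Lemma 1 therefore still applies, now with $\nu=\nu_{G-1}+\omega t'=O(a)t'$. By causality, the time $y$ is still $t'$.

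By (18) and Lemma 1(b), label $x_{G-1}$ leaves this plough no later than

$$e+2r_1t'+2\varepsilon\nu=t'+O(\beta^5\varepsilon)t'\le(1+\omega/2)t'.$$

This precedes the time at which we changed the pusher, so $B((1+\omega/2)t')\ge x_{G-1}$.

Put $\theta^{**}=x_{G-1}+5\beta^5\varepsilon L_{G-1}$, which lies in $[(1-2\varepsilon)t',t']$. By (14),

$$A((1+\omega)t')\ge x_{G-1}-2\varepsilon^4t'\ge\theta^{**}-3at'.$$

Finally, by (17), stream $G-1$ brings at least $4\varepsilon t'$ work to the valve during $[x_{G-1},\theta^{**}]$. So label $\theta^{**}$ of stream $G$ leaves the valve at or after $x_{G-1}+4\varepsilon t'\ge(1+2a)t'$. This exit time depends only on the input on $[0,t']$. Thus $A$ has a pulse at $(t',\theta^{**})$. ∎

### E. Proof of Theorem 1

We now fix $n$ and allow implied constants to depend on the network.

In the fluid model, let $E(T)=1+\max_ib_i$. In the discrete model, add two terms to $E(T)$. The first is the largest deviation on $[0,T]$ of a route's arrival process from its mean. The second is the largest deviation from its mean of a partial sum of one route's headways on one road, over the vehicles that enter the network by time $T$. The function $E$ does not depend on $L$. By the strong law of large numbers, $E(T)/T\to0$ almost surely.

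Close the gate during $[0,L]$. Let $A$ be a continuous nondecreasing function that vanishes on $[0,L]$ and is within $O(1)$ of the cumulative arrivals of feedback route $1$ at its starter, divided by its demand. All feedback routes share the same roads from their entry through the gate. By FIFO, the vehicles that have reached the starters form an initial segment of their joint entry order. So on $[0,T]$, every feedback route has normalized arrivals $A+O(E(T))$.

We compare the actual network with the open network under input $A$. In both models, every road other than the gate satisfies, for $w\le T$,

$$\sum_ph_{ip}D_{ip}(w)=\inf_{u\le w}\{V_i(u)+w-u\}+O(E(T)).\tag{19}$$

This is the usual formula for the work completed by a queue, with headways replaced by their means. By FIFO, there is also a time $u\le w$ with $D_{ip}(w)=A_{ip}(u)+O(1)$ for all $p$.

Use primes for the open network, so that $D'_{ip}(w)=A'_{ip}(u')$ for some $u'\le w$. Suppose that the arrivals to road $i$ in the two networks differ by $O(E(T))$ on $[0,T]$. By (19) and monotonicity,

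$$\sum_ph_{ip}\,|A'_{ip}(u)-A'_{ip}(u')|=|V_i'(u)-V_i'(u')|=O(E(T)).$$

So the departures differ by $O(E(T))$ as well. By (19), the time shift $b_i$ adds an error of the same order. Induction along the order of the open network shows that each feedback route has normalized arrivals $B+O(E(T))$ at the gate.

The work that reaches the gate by a time $w\ge L$ is at most $\omega w/8+O(E(w))$. The corresponding vehicles therefore reach their starters by time $(1+\omega/8)w+O(E(w))$. Also, no feedback vehicle reaches a starter before it reaches the gate. Hence (14) holds once $L$ is large enough.

The open network has no queues on $[0,L]$, so $B(L)=L$. By (14), $A$ has a pulse at $(L,(1+2a)L)$. The valve condition holds here because no vehicle leaves a road before its entry time. Lemma 2 now gives pulse times $L=t_0<t_1<\cdots$ that tend to infinity and satisfy

$$A(t_m)\le\omega t_m,\qquad A(t_{m+1})\le(1+3a)t_m.$$

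Consider feedback route $1$, with all counts divided by its demand. By time $w$, it has had $w+O(E(w))$ entries. If $t_m\le w\le(1+\beta/2)t_m$, the exit road limits its completed trips to $\omega t_m+t_m/2+O(E(w))$. If $(1+\beta/2)t_m\le w\le t_{m+1}$, its completed trips number at most $(1+3a)t_m+O(1)$. For large $L$, entries exceed completed trips by at least $\beta w/8$ in both cases. This proves (a) and (b).

For (c), use (b) to choose $L$ so that $N(t)\to\infty$ with positive probability after a closure of length $L$. With exponential headways, departures from the gate can be generated by thinning an independent Poisson clock. With positive probability this clock does not ring during $[0,L]$. Conditional on that event, the network behaves as if the gate were closed. So the event $\mathcal D=\{N(t)\to\infty\}$ has positive probability without a closure.

Fix an integer $J$. Whenever $N(t)\le J$, the conditional probability that the network empties before the next arrival is at least a positive constant depending on $J$. An empty network restarts with its original law. So the conditional probability of $\mathcal D$ is also bounded below whenever $N(t)\le J$. By Lévy's zero-one law, this conditional probability tends to zero almost surely outside $\mathcal D$. Hence $\liminf N(t)\le J$ has probability zero for every $J$. ∎

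## V. TIGHTNESS OF THE CONDITIONS

### A. Uniform Asymmetry or Uniform Autonomy

Theorem 1 uses two asymmetries and two autonomy levels. Neither requirement can be dropped. The proof is the entropy argument of [7], which we include to cover travel times.

**Theorem 2.** *In the fluid model, suppose that all $k_i$ are equal or that all $\alpha_p$ are equal, and that $\ell_i<1$ on every road. Then $N(t)$ is bounded after any closure of roads during a bounded interval $[0,L]$.*

*Proof.* Under either assumption, $h_{ip}=v_p/C_i$ for some positive numbers $v_p$ and $C_i$. Count each vehicle of route $p$ with weight $v_p$, and rescale $\lambda_p$ and $N$ accordingly. Road $i$ then has capacity $C_i$ for all traffic. We discard roads that no route uses.

For $t\ge L$, put $W_i=F_i(t)-t$. Let $a_{ip}$ be the arrival rate at road $i$, and let $d_{ip}$ be the rate at which vehicles finish traveling along it. These rates are bounded, and $d_{ip}(F_i(t)+b_i)F_i'(t)=a_{ip}(t)$ almost everywhere. With $0\log0=0$, define

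$$H(t)=\sum_{i}\sum_{p\ni i}\int_t^{F_i(t)+b_i}d_{ip}(u)\log\frac{d_{ip}(u)}{\lambda_p}\,du.$$

Write $d_p$ for the rate at which route $p$ leaves the network. Differentiating and telescoping along each route gives

$$H'=-\sum_i\Big(\sum_pa_{ip}\Big)\log F_i'-\sum_pd_p\log\frac{d_p}{\lambda_p}.$$

Almost everywhere, either $F_i'=1$ or $\sum_pa_{ip}=C_iF_i'$. The inequality $z\log z\ge z-1$ then gives $H'\le N'-\sum_iC_iW_i'$. The amount in transit, $N-\sum_iC_iW_i$, lies in $[0,\sum_iC_ib_i]$. So $H$ is bounded above.

On $[t+b_i,F_i(t)+b_i]$ we have $\sum_pd_{ip}=C_i$. The log-sum inequality on this interval, together with $z\log z\ge-1$ on $[t,t+b_i]$, gives

$$H\ge\sum_iC_iW_i\log(1/\ell_i)-\sum_i\sum_{p\ni i}\lambda_pb_i.$$

Thus every $W_i$ is bounded, and so is $N$. ∎

Theorems 1 and 2 give the dichotomy stated in the introduction. When $\bar\ell<1$, they also show that the smart vehicles cause the instability, because the same network has bounded fluid queues when all vehicles are regular. With exponential headways, that all-regular network has a product-form stationary law, with mean queue length at most $\bar\ell/(1-\bar\ell)$ on every road [6, Ch. 3].

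### B. Selfish Routing

We now return to route choice. Let the roads be the edges of a directed graph, and let fluid demand enter at constant rates during $[0,T]$. The cost of a routing is its total travel time. A routing is an *equilibrium* if every vehicle takes a path with the earliest arrival time, given the maps $F_i+b_i$ that the routing produces [14].

**Corollary 1.** *Let $k>1$ and $Z\ge1$. There is an instance with all $k_i\in\{1,k\}$, all autonomy levels at most $1/Z$, a finite horizon and some initially closed roads, which has an equilibrium whose cost is more than $Z$ times each of the following:*

*(a) the cost of optimally routing $Z$ times the demand of each type;*

*(b) the cost of an equilibrium of the same instance with all vehicles regular.*

*Proof.* Apply Theorem 1 with asymmetries $1$ and $k$, autonomy levels $0$ and $1/Z$, and $\bar\ell=1/(2Z)$. Take all $b_i=1$, and fix a sufficiently large $L$.

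If demand stops at time $T$, the fixed routes have cost $\Omega(T^2)$. With all vehicles regular they have cost $O(T)$, by Theorem 2. In both cases every queue receives $O(T)$ work in total, so each trip takes at most $CT$ for some constant $C$.

Free groups are residually finite. So the free group generated by the roads has a finite quotient $\mathcal G$ in which distinct reduced words of length at most $CT$ remain distinct. Form a graph with vertex set $\mathcal G$ and a copy of road $i$ from $v$ to $vi$ for each $v\in\mathcal G$. Regard each route $p$ as a word, and place its demand between $v$ and $vp$ for every $v$. Close all copies of the gate during $[0,L]$. For each origin and destination, also add a direct bypass with asymmetry $1$, ample capacity and free-flow time $CT+1$.

Send each demand along the path that spells its route. Each copy of road $i$ carries exactly one copy of each route through $i$, so its queue is the same as in the original network. Every other path has free-flow time greater than $CT$. This routing is therefore an equilibrium. Its cost is $\Omega(|\mathcal G|T^2)$ under mixed autonomy and $O(|\mathcal G|T)$ with all vehicles regular.

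A planner with $Z$ times the demand can use the bypasses for entries during $[0,L]$, and the routes afterwards. No queue forms, and the cost is $O(|\mathcal G|T)$. The implied constants do not depend on $T$, so a large $T$ proves both claims. ∎

### C. Discussion

The static bounds of [1], [3] compare steady flows, and our results do not contradict them. In the network of Theorem 1, steady fluid flow has no queues at all. The loss comes from the response to a disturbance, which a static model does not describe.

The construction has $n^{O(n)}$ roads, very long routes and widely varying capacities. It rules out guarantees that depend only on load, asymmetry and autonomy level. It does not show that an existing city is unstable. We also assume point queues and strict FIFO service.

Corollary 1 concerns the existence of a bad equilibrium, and its graph depends on the horizon. We make no claim that the price of anarchy in this dynamic model is bounded when $k=1$. The comparison with regular traffic is made on the same instance.

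## VI. CONCLUSIONS

We determined exactly which sets of asymmetries and autonomy levels allow a bound on the load to guarantee bounded queues in every FIFO fluid network with fixed routes. If the asymmetry is the same on all roads, or the autonomy level is the same on all routes, every load below one is safe. Otherwise no positive load is safe for all networks, and the instability persists with travel times, discrete vehicles and random arrivals. A stability guarantee for mixed autonomy in this model must therefore use more information, such as the topology or the route lengths, or rely on active control. It remains open how small an unstable network can be at realistic loads and asymmetries.

## REFERENCES

[1] D. A. Lazar, S. Coogan, and R. Pedarsani, "The price of anarchy for transportation networks with mixed autonomy," arXiv:1710.07867, 2017.

[2] J. Lioris, R. Pedarsani, F. Y. Tascikaraoglu, and P. Varaiya, "Platoons of connected vehicles can double throughput in urban roads," *Transportation Research Part C*, vol. 77, pp. 292–305, 2017.

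[3] D. A. Lazar, S. Coogan, and R. Pedarsani, "Routing for traffic networks with mixed autonomy," arXiv:1809.01283, 2018.

[4] N. Mehr and R. Horowitz, "How will the presence of autonomous vehicles affect the equilibrium state of traffic networks?" arXiv:1901.05168, 2019.

[5] D. A. Lazar, S. Coogan, and R. Pedarsani, "Optimal tolling for heterogeneous traffic networks with mixed autonomy," arXiv:1909.11819, 2019.

[6] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[7] M. Bramson, "Convergence to equilibria for fluid models of FIFO queueing networks," *Queueing Systems*, vol. 22, pp. 5–45, 1996.

[8] M. Bramson, "Instability of FIFO queueing networks," *Annals of Applied Probability*, vol. 4, pp. 414–431, 1994.

[9] T. I. Seidman, "'First come, first served' can be unstable!" *IEEE Transactions on Automatic Control*, vol. 39, pp. 2166–2171, 1994.

[10] M. Bramson, "Instability of FIFO queueing networks with quick service times," *Annals of Applied Probability*, vol. 4, pp. 693–718, 1994.

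[11] R. Bhattacharjee, A. Goel, and Z. Lotker, "Instability of FIFO at arbitrarily low rates in the adversarial queueing model," *SIAM Journal on Computing*, vol. 34, no. 2, 2004.

[12] M. Andrews, "Instability of FIFO in the permanent sessions model at arbitrarily small network loads," *ACM Transactions on Algorithms*, vol. 5, no. 3, 2009.

[13] J.-Y. Le Boudec and P. Thiran, *Network Calculus*. Springer, 2001.

[14] R. Koch and M. Skutella, "Nash equilibria and the price of anarchy for flows over time," *Theory of Computing Systems*, vol. 49, pp. 71–97, 2011.
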